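# A Counting Proof of Almost Decidability of Differential Privacy for DiPGauss Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhusal, Chadha, Sistla and Viswanathan (CCS 2025) showed that approximate differential privacy is *almost decidable* for DiPGauss, a language of loop-free programs with finite input and output domains, linear guards, and Gaussian or Laplace noise. For given rational parameters, violations are recursively enumerable, and privacy is decidable whenever $\delta$ avoids a finite set determined by the rest of the instance.

We give a short, self-contained proof. We replace each sample by a uniform choice among $k$ approximate quantiles, run the program on every combination, and count. The sample vectors with the same comparison outcomes form a convex set, so replacing the samples one at a time bounds the error by an explicit multiple of $1/k$. The proof needs no tail bounds and no reduction to iterated integrals. It applies to any noise with a computable density, without the original assumptions of finite mean and variance.

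## 1 Introduction

Differential privacy [9] limits what the output of a randomized computation reveals about any one person's data. Privacy arguments are easy to get wrong, as the history of the Sparse Vector Technique shows [19], so it is natural to ask when an algorithm can check them. Barthe et al. [2] proved that the general problem is undecidable and gave a decision procedure for a class of programs with Laplace noise. Their procedure uses closed forms that Gaussian noise lacks. Bhusal, Chadha, Sistla and Viswanathan [5] handled Gaussians by approximating the output probabilities instead. This paper gives a simpler proof of their main theorem.

The setting is as follows. A program $P$ draws noise whose scale is governed by a privacy parameter $\epsilon$. It is *$(\epsilon_{\mathsf{prv}},\delta)$-differentially private* with respect to an adjacency relation $\Phi$ if

$$
\mathsf{Prob}[P(u)\in F]-e^{\epsilon_{\mathsf{prv}}}\,\mathsf{Prob}[P(u')\in F]\le\delta \tag{1}
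$$

for all $(u,u')\in\Phi$ and all sets $F$ of outputs. Programs in the language DiPGauss of [5] are loop-free, have finitely many inputs and outputs, and branch on linear comparisons of sampled values. For such programs and rational $\epsilon,\epsilon_{\mathsf{prv}},\delta$, Theorem 9 of [5] says that non-privacy is recursively enumerable, and that privacy is decidable unless $\delta$ lies in a finite set of *critical* values.

The substance of the theorem is that output probabilities can be computed to any precision. The proof in [5] has three steps:

1. Tail inequalities confine the samples to a bounded box.
2. The probability of each resulting polytope is rewritten as a sum of iterated integrals with linear limits. This step is imported from earlier work.
3. Closure properties of computable real functions show that these nested integrals are computable.

**Contributions.** We prove the full theorem (Theorem 6) without these steps. We use two facts instead.

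- The sample vectors on which all comparisons have the same outcomes form a convex set (Lemma 3).
- A real random variable with a computable density can be imitated, to within $2/k$ on every interval, by a uniform choice among $k$ rationals that we can compute (Lemma 4).

A line meets a convex set in an interval. Replacing one sample by its imitation therefore changes the probability of a convex set by at most $2/k$. Once every sample has been replaced, probabilities can be found by running the program finitely many times in rational arithmetic (Theorem 5).

The only integrals to be computed are those of a single density over an interval with rational endpoints. Moments play no part, so the finite mean and variance required in [5] can be dropped. Cauchy noise, for example, is covered.

Quantile discretization and one-at-a-time replacement are established techniques, credited in Section 7. Our contribution is the short proof that they give when combined. We make no claim of practical efficiency.

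**Organization.** Section 2 fixes notation, and Section 3 illustrates the argument. Section 4 recalls the language. Section 5 reduces verification to approximating probabilities. Section 6 supplies the approximation and proves the main theorem. Sections 7 and 8 discuss related work and conclude.

## 2 Preliminaries

An *interval* is any convex subset of $\mathbb R$. It may be empty, a single point or unbounded.

**Computable densities.** As in [5], computability is meant in the sense of recursive analysis [16]. A function $h:\mathbb R\to\mathbb R$ is computable if an algorithm approximates its values at rational points to any requested accuracy and supplies a modulus of uniform continuity on each $[-T,T]$. Riemann sums then approximate $\int_s^t h$ to any requested accuracy for rational $s<t$. This is the only consequence of computability that we use.

For rational parameters, the densities of the Gaussian distribution $\mathcal N(\mu,\sigma)$ and the Laplace distribution $\mathsf{Lap}(\mu,b)$,

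$$
\frac{1}{\sigma\sqrt{2\pi}}\,e^{-(x-\mu)^2/(2\sigma^2)}
\qquad\text{and}\qquad
\frac1{2b}\,e^{-|x-\mu|/b},
$$

are computable.

**Approximate differential privacy.** Let $P$ have a finite input set $\mathcal U$ and a finite output set $\mathcal V$. With $\epsilon$ fixed, write $p(u,F)=\mathsf{Prob}[P(u)\in F]$. We take $\Phi\subseteq\mathcal U\times\mathcal U$ to be nonempty, since otherwise there is nothing to check.

**Definition 1.** Let $\epsilon_{\mathsf{prv}}>0$ and $\delta\in[0,1]$. We call $P$ *$(\epsilon_{\mathsf{prv}},\delta)$-differentially private* with respect to $\Phi$ if (1) holds for all $(u,u')\in\Phi$ and $F\subseteq\mathcal V$. It is *strictly* differentially private if all these inequalities are strict.

## 3 Motivating Example: Sparse Vector with Gaussian Noise

The Gaussian Sparse Vector Technique [22] reports the first query whose noisy answer reaches a noisy threshold. Following [5], take threshold $0$ and two queries with answers $0$ and $1$. The independent samples are

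$$
Z_T\sim\mathcal N(0,2/\epsilon),\qquad Z_1\sim\mathcal N(0,4/\epsilon),\qquad Z_2\sim\mathcal N(1,4/\epsilon).
$$

The second query is reported exactly when $Z_1<Z_T\le Z_2$. In [5], the probability of this event is written as a triple integral, truncated, and evaluated.

We count instead. For each of the three distributions, cut the real line into $k$ intervals of probability $1/k$ and pick a rational inside each. Now take the fraction of the $k^3$ resulting triples $(y_T,y_1,y_2)$ that satisfy $y_1<y_T\le y_2$.

If two of the samples are held fixed, the event asks whether the third lies in some interval. The $k$ chosen points estimate the probability of that interval with an error of at most $1/k$ at each end. Replacing the three samples in turn shows that the fraction is within $6/k$ of the true probability. Section 6 applies the same reasoning to an arbitrary program.

## 4 Program syntax and semantics

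### 4.1 Syntax of DiPGauss Programs

The language is that of [5]. Fix a finite set $\mathsf{DOM}\subset\mathbb Q$. Domain variables $\mathbf x$ range over $\mathsf{DOM}$, and real variables $\mathbf r$ range over $\mathbb R$. Expressions, guards and statements are given by

$$
\begin{aligned}
R&::=\mathbf r\mid qR\mid R+R\mid R+q\\
B&::=R\sim R\mid R\sim\mathbf x\mid \mathbf x\sim\mathbf x\\
S&::=\mathbf x\gets d\mid \mathbf r\gets\mathsf{Dist}(\mathbf x,a/\epsilon)\mid \mathbf r\gets R\mid \mathsf{skip}\mid S;S\\
&\qquad\mid \mathsf{if}\ B\ \mathsf{then}\ S\ \mathsf{else}\ S\ \mathsf{end}
\end{aligned}
$$

where $q\in\mathbb Q$, $a\in\mathbb Q^{>0}$, $d\in\mathsf{DOM}$ and ${\sim}\in\{<,\le,=,\ne,\ge,>\}$.

In the basic language, $\mathsf{Dist}$ is $\mathcal N$ or $\mathsf{Lap}$. The authors of [5] also admit other distributions with computable densities, finite means and finite variances. **Throughout this paper, $\mathsf{Dist}$ may be any family whose density is computable uniformly in its rational parameters.** Different statements may use different families.

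A program is a statement together with disjoint sets of domain variables designated as inputs and outputs. Their valuations form the finite sets $\mathcal U$ and $\mathcal V$. Every non-input variable must be assigned before it is read.

### 4.2 Semantics

Fix a rational $\epsilon>0$. It is convenient to draw all samples before the program starts, in the style of Kozen [17]. For each sampling statement $\mathbf r\gets\mathsf{Dist}(\mathbf x,a/\epsilon)$ and each $d\in\mathsf{DOM}$, take an independent random variable with distribution $\mathsf{Dist}(d,a/\epsilon)$. List these variables as $Z=(Z_1,\dots,Z_n)$.

Given $u\in\mathcal U$ and $z\in\mathbb R^n$, run the program deterministically on input $u$. Each sampling statement reads the coordinate of $z$ that belongs to that statement and to the current value of $\mathbf x$. Each guard is evaluated on the current values of its variables. Denote the output by $\mathsf{out}(u,z)$, using a symbol $\bot\notin\mathcal V$ if an output variable is left unassigned.

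No statement runs twice. The coordinates read along any fixed control path are therefore distinct, independent, and distributed as the program prescribes. Thus

$$
p(u,F)=\mathsf{Prob}[\mathsf{out}(u,Z)\in F]. \tag{2}
$$

Splitting this event by control path gives the sum of path probabilities used as the definition in [5].

**Definition 2.** An *instance* of the differential privacy problem consists of a DiPGauss program $P$, an adjacency relation $\Phi$, and rationals $\epsilon>0$, $\epsilon_{\mathsf{prv}}>0$ and $\delta\in[0,1]$. It is *(strictly) private* if $P$, run with parameter $\epsilon$, is (strictly) $(\epsilon_{\mathsf{prv}},\delta)$-differentially private with respect to $\Phi$.

## 5 Checking differential privacy for DiPGauss programs

This section condenses the reduction in [5, Section 5] to a comparison between $\delta$ and one real number:

$$
\delta^*=\max_{(u,u')\in\Phi}\ \max_{F\subseteq\mathcal V}\ \bigl(p(u,F)-e^{\epsilon_{\mathsf{prv}}}p(u',F)\bigr). \tag{3}
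$$

**Definition 3** ([5, Definition 4]). The set of *critical* error parameters is the finite set $\mathsf D=\{\delta_{u,u'}:(u,u')\in\Phi\}$, where

$$
\delta_{u,u'}=\sum_{o\in\mathcal V}\max\bigl(p(u,\{o\})-e^{\epsilon_{\mathsf{prv}}}p(u',\{o\}),\,0\bigr).
$$

**Lemma 1.** *An instance is private iff $\delta^*\le\delta$, and strictly private iff $\delta^*<\delta$. Moreover, $\delta^*=\max\mathsf D$.*

*Proof.* The first two claims restate Definition 1. For the third, the expression maximized in (3) is a sum with one term for each $o\in F$. It is largest when $F$ selects the positive terms, and it then equals $\delta_{u,u'}$. ∎

**Definition 4.** Output probabilities are *effectively approximable* if an algorithm, given $P,\epsilon,u,F$ and a rational $\eta>0$, returns a rational in $[0,1]$ within $\eta$ of $p(u,F)$.

**Lemma 2 (Soundness and completeness).** *Suppose that output probabilities are effectively approximable. Then there is an algorithm that returns $\mathsf{Not\_DP}$ if $\delta^*>\delta$, returns $\mathsf{DP}$ if $\delta^*<\delta$, and runs forever if $\delta^*=\delta$.*

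*Proof.* In (3), replace each probability by its approximation within $\eta$, and replace $e^{\epsilon_{\mathsf{prv}}}$ by a rational within $\eta$. Each expression, and hence the maximum, changes by at most $(2+e^{\epsilon_{\mathsf{prv}}})\eta$. Taking $\eta=2^{-\varrho}/(2+3^{\lceil\epsilon_{\mathsf{prv}}\rceil})$, we can compute a rational $\delta_\varrho$ with $|\delta_\varrho-\delta^*|\le2^{-\varrho}$.

For $\varrho=1,2,\dots$, the algorithm does the following:

- If $\delta_\varrho-2^{-\varrho}>\delta$, it returns $\mathsf{Not\_DP}$.
- If $\delta_\varrho+2^{-\varrho}<\delta$, it returns $\mathsf{DP}$.

The first test implies $\delta^*>\delta$, and the second implies $\delta^*<\delta$. One of them succeeds once $2^{1-\varrho}<|\delta^*-\delta|$. ∎

## 6 Approximating Output Probabilities

Fix $P$, $\epsilon$ and an input $u$. Let $Z=(Z_1,\dots,Z_n)$ be as in Section 4.2, and let $c$ be the number of conditionals in $P$.

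### 6.1 Convex cells and quantile lists

**Lemma 3 (Convex cells).** *The space $\mathbb R^n$ has a partition into at most $3^c$ convex Borel sets, on each of which $\mathsf{out}(u,\cdot)$ is constant.*

*Proof.* At each guard tested in the run on $z$, record the sign ($-$, $0$ or $+$) of its left side minus its right side. Call the resulting word the *trace* of $z$, and partition $\mathbb R^n$ by trace. The signs seen so far determine which statement runs next. So the traces are the leaves of a tree of depth at most $c$ in which each node has at most three children, and there are at most $3^c$ of them.

Fix a trace $w_1\cdots w_m$ and follow the statements that it determines. Domain variables are inputs or are assigned constants, so their values, including the output, do not depend on $z$. Each sampling statement therefore reads a fixed coordinate, and each real variable is an affine function of $z$. The difference tested at the $j$th guard is thus an affine function $\ell_j(z)$, possibly constant.

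By induction along the run, $z$ has this trace exactly when $\operatorname{sign}\ell_j(z)=w_j$ for all $j\le m$. Each of these conditions defines a convex Borel set, and so does their conjunction. ∎

The partition is used only in the analysis. The algorithm never constructs it.

**Lemma 4 (Quantile lists).** *Let $X$ have a computable density $h$. From an algorithm for $h$ and an integer $k\ge1$, one can compute rationals $y_1,\dots,y_k$ such that a uniformly chosen entry $Y$ satisfies*

$$
\bigl|\mathsf{Prob}[X\in J]-\mathsf{Prob}[Y\in J]\bigr|\le\frac2k\qquad\text{for every interval }J. \tag{4}
$$

*Proof.* Let $H(t)=\mathsf{Prob}[X\le t]$. We want

$$
\frac{j-1}k<H(y_j)<\frac jk\qquad(1\le j\le k). \tag{5}
$$

Since $H$ is continuous with limits $0$ and $1$, each of these conditions defines a nonempty open set, and so has a rational solution. A rational $y_j$ satisfies (5) exactly when there are rationals $s<y_j<t$ with

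$$
\int_s^{y_j}h>\frac{j-1}k\qquad\text{and}\qquad\int_{y_j}^t h>\frac{k-j}k .
$$

When these strict inequalities hold, some finite accuracy confirms them. Enumerating rational triples $(s,y_j,t)$ together with accuracies therefore finds a suitable $y_j$.

To prove (4), first let $J$ be $(-\infty,t)$ or $(-\infty,t]$ for a real $t$, so that $\mathsf{Prob}[X\in J]=H(t)$. By (5) and the monotonicity of $H$, we have $y_j<t$ when $j\le kH(t)$, and $y_j>t$ when $j\ge kH(t)+1$. The number of entries in $J$ thus lies between $\lfloor kH(t)\rfloor$ and $\lceil kH(t)\rceil$, and the error on $J$ is at most $1/k$. The error on $\emptyset$ and on $\mathbb R$ is zero. Every interval is a difference of two nested sets of these kinds, which gives (4). ∎

### 6.2 Computing probabilities by counting runs

Let $L_i$ be the list that Lemma 4 produces for $Z_i$. Define $p_k(u,F)$ to be the fraction of the $k^n$ points $y\in L_1\times\dots\times L_n$ for which $\mathsf{out}(u,y)\in F$.

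**Theorem 5.** *For every $F\subseteq\mathcal V$ and $k\ge1$,*

$$
|p(u,F)-p_k(u,F)|\le\frac{2n\,3^c}{k}.
$$

*Consequently, output probabilities of DiPGauss programs are effectively approximable.*

*Proof.* Let $Y_i$ be uniform on $L_i$, with all the variables $Y_i$ and $Z_i$ mutually independent. For $0\le i\le n$, put

$$
W^i=(Y_1,\dots,Y_i,Z_{i+1},\dots,Z_n).
$$

Let $C\subseteq\mathbb R^n$ be a convex Borel set, and let $1\le i\le n$. The vectors $W^{i-1}$ and $W^i$ agree outside coordinate $i$, and their shared coordinates are independent of $(Z_i,Y_i)$. For each value of the shared coordinates, membership in $C$ says that coordinate $i$ lies in a certain interval. Apply (4) to that interval and average over the shared coordinates to get

$$
\bigl|\mathsf{Prob}[W^{i-1}\in C]-\mathsf{Prob}[W^i\in C]\bigr|\le\frac2k .
$$

Summing over $i$ gives

$$
\bigl|\mathsf{Prob}[W^0\in C]-\mathsf{Prob}[W^n\in C]\bigr|\le\frac{2n}k . \tag{6}
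$$

By Lemma 3, the set $\{z:\mathsf{out}(u,z)\in F\}$ is a disjoint union of at most $3^c$ convex Borel sets. It contains $W^0=Z$ with probability $p(u,F)$, by (2), and it contains $W^n$ with probability $p_k(u,F)$. Adding (6) over the pieces proves the bound.

Given $\eta$, choose $k\ge1$ with $2n3^c/k\le\eta$. The lists are computable and their entries are rational, so $k^n$ runs of the program in exact rational arithmetic yield $p_k(u,F)$. ∎

We can now prove the theorem of [5].

**Theorem 6.** *Consider instances as in Definition 2: DiPGauss programs whose noise has computable densities, with rational $\epsilon$, $\epsilon_{\mathsf{prv}}$ and $\delta$.*

1. *The instances that are not private form a recursively enumerable set.*
2. *The strictly private instances form a recursively enumerable set.*
3. *A single algorithm decides privacy on every instance with $\delta\ne\max\mathsf D$. In particular, it does so whenever $\delta$ is outside the finite set $\mathsf D$.*

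*Proof.* By Theorem 5, the algorithm of Lemma 2 exists. By Lemma 1, it returns $\mathsf{Not\_DP}$ exactly on the non-private instances and $\mathsf{DP}$ exactly on the strictly private ones. It halts unless $\delta=\delta^*=\max\mathsf D$. ∎

### 6.3 Discussion

The following remarks are not needed for Theorem 6.

**The exceptional value.** That only the largest critical value matters can also be read from the completeness lemma of [5]. Taking $F=\emptyset$ shows that $\delta^*\ge0$. A private instance with $\delta=0$ is therefore exceptional, both here and in the original theorem.

**Discrete noise.** The abstract of [5] mentions discrete distributions, although its grammar has none. They are easily added, because the proof of Theorem 5 uses only (4) and allows atoms. Let $X$ be rational-valued with a computable mass function $m$. Search the finite lists of rationals, with repetitions allowed, for one whose empirical distribution $\nu$ satisfies

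$$
\sum_t\min(m(t),\nu(t))>1-\frac1k .
$$

The sum runs over the finite support of $\nu$, so it is computable. The inequality says that the total variation distance is below $1/k$, which implies (4). Such a list exists, as one sees by truncating $m$ and rounding its masses to rationals. Theorem 6 follows as before, with points counted with multiplicity. Only the number of runs changes.

**Cost.** The number of runs is exponential in $n$, and we have not implemented the procedure. It is not meant to replace the tool DiPApprox of [5], whose integral optimizations are separate from the decidability theorem.

## 7 Related Work

The closest work is [5], to which the language, the theorem and the reduction of Section 5 are due. Our Section 6 replaces its Lemmas 6 and 7 and the proof of its Theorem 8. The quantity $\delta_{u,u'}$ is the hockey-stick divergence, whose connection with differential privacy is well known; see Barthe and Olmedo [3].

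Exact decision procedures are available for a class of programs with Laplace noise [2] and for loop-free Boolean programs, whose complexity was studied in [11]. More recently, Chatterjee et al. [6] use supermartingales to refute privacy. Susag and Hsu [20] check pure privacy of floating-point implementations through symbolic execution, combined with SMT solving or exhaustive enumeration.

Discretizing a product distribution coordinate by coordinate is a familiar device. Gopalan, O'Donnell, Wu and Zuckerman [13, Section 9] do so for functions of halfspaces, using truncation and sandwiching under moment assumptions. Harms and Yoshida [14] cut each coordinate into nearly equiprobable blocks in order to test and learn classes that include convex sets. These are the nearest precedents we know for Lemma 4 and inequality (6). Replacing independent variables one at a time is the hybrid argument, which goes back to Lindeberg [18].

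Grid counting for volumes appears in Dyer and Frieze [10], and Chistikov, Dimitrova and Majumdar [8] apply it to probabilistic programs. Other discretizations of such programs are developed in [12, 21], and approximate path probabilities are studied in [7].

Another route to approximability goes through computable measure theory, where almost decidable sets have computable measure [1, 15]. To use that result here, one shows that the joint noise distribution is a computable measure, separates out the degenerate guards, and proves that the remaining boundaries are null. The result then exhausts each event and its complement by open sets. In a similar spirit, Beutner, Ong and Zaiser [4] obtain converging bounds from boxes of samples for a much richer language. Their completeness theorem restricts repeated use of a sample within a guard. The counting argument needs no null sets, exhaustion of the joint sample space or special cases for guards, and it gives its error bound in advance.

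## 8 Conclusions and Future Work

For DiPGauss programs with computable noise densities and rational parameters, almost decidability of differential privacy follows from a one-dimensional estimate. Approximate quantiles imitate a distribution on intervals, and convexity carries that estimate to the whole program, one sample at a time.

The case $\delta=\delta^*$ is not settled by this proof or by [5]. Deciding it would require recognizing exact identities among the output probabilities, which approximation alone cannot do. It would also be useful to know whether the dependency graphs of [5] can factor our finite counts well enough to make them practical.
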